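# Clustering Partially Observed Graphs: A Short Proof via Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jalali, Sanghavi and Xu showed that a low-rank plus sparse convex program recovers a planted partition from a partially observed graph when $p_0(1-2\tau)^2\gtrsim n\log^2 n/K_{\min}^2$. Here $p_0$ is the observation probability, $\tau$ bounds the probability that an observed pair contradicts the partition, and $K_{\min}$ is the minimum cluster size.

We give a short proof for the same program, with the same regularization parameter and failure probability. The dual certificate comes from one least-squares correction, with no iteration. The only outside results used are the scalar Bernstein inequality and a standard bound on the norm of a matrix with independent entries. The proof also improves $\log^2 n$ to $\log n$.

## 1 Introduction

Suppose that the nodes of a graph fall into hidden clusters, that only a random set of node pairs is inspected, and that almost half of the inspected pairs may be misleading. Chen, Jalali, Sanghavi and Xu (2014), henceforth CJSX, recover the clusters by splitting the observed adjacency matrix into a low-rank part and a sparse part. Their main theorem allows the fraction of inspected pairs, the density gap and the relative cluster size all to tend to zero.

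To prove such a theorem one exhibits a dual certificate, a matrix that vanishes on the unobserved pairs and has prescribed row and column sums on every block. CJSX meet these constraints approximately, using $\lceil 5\log n\rceil$ rounds of the golfing scheme. This paper meets them exactly in one step.

### 1.1 Our Approach

We set aside a random subset $\Gamma$ of the correctly observed pairs. We then write down, entry by entry, a matrix $Q_0$ whose block row and column sums are right in expectation given $\Gamma$. Finally, we remove the error in these sums by a least-squares change on $\Gamma$. Given $\Gamma$, this change is linear in independent centered variables, so Bernstein's inequality bounds its entries.

The usual obstacle to least squares is the spectral norm of the correction, which depends on $\Gamma$ in a complicated way. We bound it by a deterministic inequality, for which dependence is irrelevant. With $r$ clusters, that inequality loses a factor $\sqrt r$. The loss is affordable because only noise is being corrected: the relevant entries have size $\sqrt{\log n/(nK_{\min})}$, which is at most $\sqrt{\log n}/(\sqrt r\,K_{\min})$.

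### 1.2 Related Work

#### 1.2.1 The Golfing Scheme

The closest work is CJSX, and we know of no other proof that covers their program over the whole parameter range. Golfing is due to Gross (2011). It was adapted to corrupted data by Candès et al. (2011), Li (2013) and Chen et al. (2013). The idea of isolating a clean random set of density about $p_0(1-2\tau)$ comes from Li and CJSX. Table 1 compares the two proofs.

| | CJSX | This paper |
|---|---|---|
| Optimality condition | approximate, quoted from Li (2013) | exact, proved by weak duality |
| Certificate | $\lceil 5\log n\rceil$ rounds on independent batches | one formula |
| Technical lemmas | four probabilistic | one probabilistic, one deterministic |
| Bernstein inequality | matrix and scalar | scalar |
| Norm bound for independent entries | used | used |
| Logarithmic factor | $\log^2 n$ | $\log n$ |

*Table 1: Ingredients of the two proofs.*

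#### 1.2.2 Programs with Box Constraints

Oymak and Hassibi (2011), Vinayak et al. (2014) and Chen, Sanghavi and Xu (2014) give direct analyses of programs that confine the entries of the low-rank part to $[0,1]$. These constraints supply extra multipliers, so the certificate need not vanish on unobserved pairs. Recovery by such a tighter program does not imply recovery by the program studied here.

From this line of work we borrow the device of weighting entries so that the certificate has the desired mean. Ames and Vavasis (2014) follow such a weighting with a linear system that repairs block row and column sums, for fully observed planted cliques.

#### 1.2.3 Least-Squares Certificates

Candès and Recht (2009) and Candès and Tao (2010) analyze the least-squares certificate for matrix completion through a Neumann series. Candès et al. (2011) build one part of their certificate by least squares and bound it conditionally on the support, as we do. They use golfing for the other part.

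Deterministic estimates in terms of the norm of the centered sampling mask appear in Candès and Recht (2009, Section 6.4) and in Bhojanapalli and Jain (2014). Lemma 5 is an elementary estimate of this kind for block matrices.

Hariri (2026) and Yan et al. (2026) recently obtained a single logarithm for completion without corruptions, using certificates of logarithmic degree and moment estimates. Yan et al. finish with a least-squares step, applied to a residual that is already polynomially small.

Our contribution is the observation in Section 1.1: after centering given $\Gamma$, one correction and a worst-case norm bound suffice.

## 2 Main Results

Let $A$ be the adjacency matrix of a graph on $n\ge2$ nodes, with zero diagonal. The set $\Omega_{\rm obs}$ of observed entries is symmetric and contains the diagonal. For an entry set $\Omega$, the map $\mathcal P_\Omega$ sets all entries outside $\Omega$ to zero.

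### 2.1 Algorithm

The convex program of CJSX is

$$
\min_{B,K\in\mathbb R^{n\times n}}\ \lambda\|B\|_1+\|K\|_*
\qquad\text{subject to}\qquad
\mathcal P_{\Omega_{\rm obs}}(B+K)=\mathcal P_{\Omega_{\rm obs}}(A+I),
\tag{1}
$$

where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm.

### 2.2 Performance Analysis

**Definition 1 (Partially observed planted partition).** The nodes are divided into clusters $V_1,\dots,V_r$, each with at least $K_{\min}$ nodes. Independently for each $i<j$, the pair $\{i,j\}$ is observed with probability $p_0$. An observed pair is an edge with probability $p$ if it lies within a cluster, and with probability $q$ otherwise.

Let $K^*_{ij}=1$ if $i$ and $j$ share a cluster and $K^*_{ij}=0$ otherwise. Put $B^*=\mathcal P_{\Omega_{\rm obs}}(A+I-K^*)$. An observed entry is an *agreement* if $B^*_{ij}=0$; in particular, every diagonal entry is one. Any other observed entry is a *disagreement*, and there $B^*_{ij}$ equals the fixed sign $s_{ij}=1-2K^*_{ij}$.

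**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\tau=\max\{1-p,q\}<1/2$ and $\lambda=1/(32\sqrt{np_0})$. If*

$$
p_0(1-2\tau)^2\ \ge\ C\,\frac{n\log n}{K_{\min}^2},
\tag{2}
$$

*then $(B^*,K^*)$ is the unique solution of (1) with probability at least $1-6n^{-10}$.*

Two remarks relate this to the original statement.

- *Strength.* The main theorem of CJSX (their Section 2.2) has $\log^2 n$ in (2), so it follows from Theorem 2. Our proof also allows each observed pair its own disagreement probability $\tau_{ij}\le\tau$.
- *The range of $\tau$.* The restriction $\tau<1/2$ is implicit in CJSX, who use $p_0(1-2\tau)$ as a probability. It cannot be dropped: $p=q=0$ gives $\tau=1$ and a graph that carries no information.

### 2.3 Lower Bounds

The missed-row argument of Candès and Tao (2010) shows that one logarithm has to stay.

**Proposition 3.** *If some cluster has $k\ge2$ nodes, then with probability at least $(1-p_0)^{k-1}$ the pair $(B^*,K^*)$ is not the unique solution of (1).*

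A failure probability of $O(n^{-10})$ therefore requires $p_0\gtrsim(\log n)/k$. Thus (2) is sharp up to a constant when $K_{\min}=\Theta(n)$ and $\tau$ is bounded away from $1/2$.

## 3 Proofs

This section proves Theorem 2 with the help of two short lemmas, proved in Appendix A. Proposition 3 is proved in Appendix B.

### 3.1 Proof Outline and Preliminaries

Step 1 selects the reserved set $\Gamma$. Step 2 lists what a certificate must satisfy. Step 3 constructs the certificate and checks it.

Write $\kappa=K_{\min}$, so that $r\le n/\kappa$. The spectral, Frobenius and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$. Adjoints and norms of maps on matrices refer to the trace inner product.

Let $P$ be the orthogonal projection onto the span of the cluster indicators. Thus $P_{ij}=1/|V_a|$ if $i,j\in V_a$, and $P_{ij}=0$ across clusters. The subspace $T=\{PX+X'P: X,X'\in\mathbb R^{n\times n}\}$ contains $P$ and $K^*$. The orthogonal projections onto $T$ and $T^\perp$ are

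$$
\mathcal P_TX=PX+XP-PXP,\qquad \mathcal P_{T^\perp}X=(I-P)X(I-P).
$$

Set

$$
\rho=\tfrac12\,p_0(1-2\tau),\qquad C=\max\{2^{16},\,8C_0\},
$$

where $C_0$ is the universal constant of Lemma 6. We use (2) only through the following two consequences:

$$
\rho\kappa\ \ge\ \frac{\rho\kappa^2}{n}\ \ge\ \frac C2\log n,
\tag{3}
$$

$$
\lambda\rho\kappa\ \ge\ \frac{\sqrt{C\log n}}{64}\ >\ 1+\sqrt{\log n}.
\tag{4}
$$

### 3.2 Step 1: Reserving a Set of Agreements

Let $\alpha_{ij}$ and $\delta_{ij}$ be the probabilities that $(i,j)$ is an agreement and a disagreement, respectively. Off the diagonal, $\alpha_{ij}+\delta_{ij}=p_0$ and $\delta_{ij}\le p_0\tau$. On the diagonal, $\alpha_{ii}=1$ and $\delta_{ii}=0$. In both cases

$$
\alpha_{ij}-\rho\ \ge\ \delta_{ij}+\rho .
\tag{5}
$$

For each agreement $(i,j)$ with $i\le j$, toss an independent coin and place $(i,j)$ and $(j,i)$ in $\Gamma$ with probability $\rho/\alpha_{ij}$. The coins serve only the analysis and do not affect (1).

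The entries with $i\le j$ then belong to $\Gamma$ independently, each with probability $\rho$. Conditioning on $\Gamma$ imposes a separate condition on each pair, so the pairs remain independent. Given $\Gamma$, an entry outside $\Gamma$ is an agreement with probability $(\alpha_{ij}-\rho)/(1-\rho)$ and a disagreement with probability $\delta_{ij}/(1-\rho)$.

### 3.3 Step 2: Sufficient Conditions for Optimality

The following is the standard duality criterion.

**Lemma 4.** *Suppose that $\mathcal P_\Gamma$ is injective on $T$, and that a matrix $Q$ satisfies:*

1. *$\mathcal P_TQ=P$;*
2. *$\|\mathcal P_{T^\perp}Q\|<1$;*
3. *$Q_{ij}=0$ on unobserved entries, $Q_{ij}=\lambda s_{ij}$ on disagreements, and $|Q_{ij}|\le\lambda$ on agreements outside $\Gamma$;*
4. *$|Q_{ij}|<\lambda$ on $\Gamma$.*

*Then $(B^*,K^*)$ is the unique solution of (1).*

**Proof.** By conditions 1 and 2, every vector $v$ satisfies

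$$
\|Qv\|^2=\|Pv\|^2+\|(\mathcal P_{T^\perp}Q)(I-P)v\|^2\le\|v\|^2,
$$

with equality only if $v=Pv$. Also $\langle Q,K^*\rangle=\langle P,K^*\rangle=n=\|K^*\|_*$. Since $\|Q\|\le1$, $\|Q\|_\infty\le\lambda$, and $Q$ is supported on $\Omega_{\rm obs}$, every feasible $(B,K)$ obeys

$$
\lambda\|B\|_1+\|K\|_*\ \ge\ \langle Q,B+K\rangle=\langle Q,B^*+K^*\rangle=\lambda\|B^*\|_1+\|K^*\|_* .
$$

Suppose equality holds. Then $B$ vanishes wherever $|Q_{ij}|<\lambda$, hence on $\Gamma$ and outside $\Omega_{\rm obs}$. Moreover, in a compact singular value decomposition $K=\sum_\ell\sigma_\ell u_\ell v_\ell^\top$, each $u_\ell^\top Qv_\ell$ equals $1$. This forces $v_\ell=Pv_\ell$, so $K=KP\in T$. Now $K-K^*$ lies in $T$ and vanishes on $\Gamma$. Hence $K=K^*$, and then $B=B^*$. ∎

### 3.4 Step 3: Dual Certificate Construction

**A certificate in expectation.** Define

$$
(Q_0)_{ij}=
\begin{cases}
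0 & \text{on unobserved entries},\\[2pt]
\lambda s_{ij} & \text{on disagreements},\\[2pt]
\dfrac{(1-\rho)P_{ij}-\lambda\delta_{ij}s_{ij}}{\alpha_{ij}-\rho} & \text{on agreements outside }\Gamma,\\[8pt]
P_{ij} & \text{on }\Gamma,
\end{cases}
\qquad\qquad Z=Q_0-P .
$$

By (4), $0\le P_{ij}\le1/\kappa\le\lambda\rho$. Together with (5), this gives $\|Q_0\|_\infty\le\lambda$ and $\|Z\|_\infty\le2\lambda$.

The matrix $Z$ is symmetric and vanishes on $\Gamma$ and on the diagonal. By Step 1, given $\Gamma$, its entries above the diagonal are independent, and the third line of the definition makes them centered. For $i\ne j$ and $(i,j)\notin\Gamma$,

$$
\mathbb E[Z_{ij}^2\mid\Gamma]\ \le\ \mathbb E[(Q_0)_{ij}^2\mid\Gamma]\ \le\ \lambda^2\,\frac{p_0-\rho}{1-\rho}\ \le\ \lambda^2p_0 .
$$

**The correction.** Let $N_{ij}=\rho^{-1}\mathbf 1\{(i,j)\in\Gamma\}-1$, so that $\rho^{-1}\mathcal P_\Gamma X=X+N\circ X$ for every $X$. By (3), Lemma 6 applies to $N$ with $D=\sigma^2=1/\rho$ and $\mathcal L=\mathcal P_T$. With probability at least $1-3n^{-10}$, it gives

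$$
\|N\|\le5\sqrt{n/\rho},\qquad \|\mathcal P_TN\|_\infty\le32\sqrt{\frac{\log n}{\rho\kappa}} .
\tag{6}
$$

Condition on any $\Gamma$ for which (6) holds. By (3), both $\|N\|/\kappa$ and $\|\mathcal P_TN\|_\infty$ are at most $1/4$. Lemma 5(a) then yields

$$
\langle X,\rho^{-1}\mathcal P_\Gamma X\rangle\ \ge\ \tfrac12\|X\|_F^2\qquad\text{for all }X\in T .
$$

So $\mathcal P_\Gamma$ is injective on $T$, and the self-adjoint map $\mathcal M=\rho^{-1}\mathcal P_T\mathcal P_\Gamma:T\to T$ has an inverse of norm at most $2$. Our certificate is

$$
Q=Q_0-\rho^{-1}\mathcal P_\Gamma Y,\qquad\text{where } Y=\mathcal M^{-1}\mathcal P_TZ\in T .
$$

The map $\mathcal L=\mathcal M^{-1}\mathcal P_T$ is self-adjoint and depends only on $\Gamma$. Apply Lemma 6 to $Z$ and this map, with $D=2\lambda$ and $\sigma=\lambda\sqrt{p_0}=1/(32\sqrt n)$. Its hypothesis reads $p_0\kappa\ge4C_0\log n$, which follows from (3). With conditional probability at least $1-3n^{-10}$,

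$$
\|Z\|\le\frac5{32},\qquad \|Y\|_\infty\le\sqrt{\frac{\log n}{n\kappa}} .
\tag{7}
$$

We check the conditions of Lemma 4 under (6) and (7).

*Condition 1.* We have $\mathcal P_TQ=P+\mathcal P_TZ-\mathcal MY=P$.

*Condition 2.* Write $Q=(P-Y)+Z-N\circ Y$, where $P-Y\in T$. The projection $\mathcal P_{T^\perp}$ does not increase the spectral norm, so Lemma 5(b) and (3) give

$$
\begin{aligned}
\|\mathcal P_{T^\perp}Q\|\le\|Z\|+\|N\circ Y\|
&\le\frac5{32}+3\sqrt{\frac n\kappa}\cdot5\sqrt{\frac n\rho}\cdot\sqrt{\frac{\log n}{n\kappa}}\\
&=\frac5{32}+15\sqrt{\frac{n\log n}{\rho\kappa^2}}\ \le\ \frac5{32}+15\sqrt{\frac2C}\ <\ 1 .
\end{aligned}
$$

*Condition 3.* Outside $\Gamma$ we have $Q=Q_0$, which has the required entries.

*Condition 4.* On $\Gamma$, by (7) and (4),

$$
|Q_{ij}|\ \le\ \frac1\kappa+\frac{\|Y\|_\infty}{\rho}\ \le\ \frac{1+\sqrt{\log n}}{\rho\kappa}\ <\ \lambda .
$$

The bounds (6) and (7) hold together with probability at least $1-6n^{-10}$, which proves Theorem 2. ∎

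## 4 Conclusion

The recovery theorem of CJSX follows from one least-squares correction of a matrix that is a certificate in expectation. Since the clean entries are no longer divided into logarithmically many batches, one factor of $\log n$ disappears. The remaining factor is necessary for clusters of linear size. We do not address whether (2) is necessary for program (1) when $K_{\min}=o(n)$.

## Appendix A. Technical Lemmas

The first lemma is deterministic.

**Lemma 5.** *For every $N\in\mathbb R^{n\times n}$ and every $Y\in T$:*

*(a)* $\ |\langle Y,N\circ Y\rangle|\le\big(\|\mathcal P_TN\|_\infty+\|N\|/\kappa\big)\,\|Y\|_F^2$;

*(b)* $\ \|N\circ Y\|\le3\sqrt r\,\|N\|\,\|Y\|_\infty$.

**Proof.** Write $Y=F+G$, with $F=YP$ and $G=Y(I-P)=PY(I-P)$. Then $\|Y\|_F^2=\|F\|_F^2+\|G\|_F^2$. Each row of $F$, and each column of $G$, is constant on every cluster.

(a) Expand

$$
\langle Y,N\circ Y\rangle=\langle N,\,F\circ F+G\circ G\rangle+2\langle N,\,F\circ G\rangle .
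$$

The matrices $F\circ F=(F\circ F)P$ and $G\circ G=P(G\circ G)$ lie in $T$. Their entries are nonnegative and sum to $\|Y\|_F^2$ in total. So the first term is at most $\|\mathcal P_TN\|_\infty\|Y\|_F^2$ in absolute value.

Let the subscript $[ab]$ denote the block $V_a\times V_b$. We have $F_{[ab]}=x\mathbf 1^\top$ and $G_{[ab]}=\mathbf 1y^\top$ for some vectors $x,y$. The contribution of this block to the second term has absolute value

$$
2|x^\top N_{[ab]}\,y|\ \le\ \|N\|\big(\|x\|^2+\|y\|^2\big)\ \le\ \frac{\|N\|}{\kappa}\big(\|F_{[ab]}\|_F^2+\|G_{[ab]}\|_F^2\big).
$$

Summing over the blocks proves (a).

(b) Let $f_b$ be the common value of the columns of $F$ indexed by $V_b$. Split a vector as $v=\sum_b v_b$, with $v_b$ supported on $V_b$. Then

$$
\|(N\circ F)v\|=\Big\|\sum_{b=1}^r f_b\circ(Nv_b)\Big\|\ \le\ \|F\|_\infty\|N\|\sum_{b=1}^r\|v_b\|\ \le\ \sqrt r\,\|F\|_\infty\|N\|\,\|v\| .
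$$

By transposition, $\|N\circ G\|\le\sqrt r\,\|G\|_\infty\|N\|$. The entries of $F$ are averages of entries of $Y$, so $\|F\|_\infty\le\|Y\|_\infty$ and $\|G\|_\infty\le2\|Y\|_\infty$. ∎

The second lemma uses two published inequalities.

- **Bernstein's inequality.** If $\xi_i$ are independent and centered, with $|\xi_i|\le M$ and $\sum_i\mathbb E\xi_i^2\le\nu$, then for $t>0$,
$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\nu+2Mt/3}\Big).
$$

- **Norm bound** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $|X_{ij}|\le D$ and $\mathbb EX_{ij}^2\le\sigma^2$. For a universal constant $c_0$ and all $t>0$,
$$
\mathbb P\big(\|X\|\ge4\sigma\sqrt n+t\big)\le n\exp\Big(-\frac{t^2}{c_0D^2}\Big).
$$

Put $C_0=\max\{36,\,11c_0\}$.

**Lemma 6.** *Let $X$ be as in the norm bound, with $\sigma^2\kappa\ge C_0D^2\log n$. Let $\mathcal L$ be a fixed self-adjoint linear map on $\mathbb R^{n\times n}$, with range in $T$ and norm at most $2$. Then with probability at least $1-3n^{-10}$,*

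$$
\|X\|\le5\sigma\sqrt n\qquad\text{and}\qquad\|\mathcal LX\|_\infty\le32\,\sigma\sqrt{\frac{\log n}{\kappa}} .
$$

**Proof.** Take $t=\sigma\sqrt n$ in the norm bound. Since $n\ge\kappa$, the first inequality fails with probability at most $n^{1-C_0/c_0}\le n^{-10}$.

For the second, note that for all $i,j$,

$$
\|\mathcal P_T(e_ie_j^\top)\|_F^2=P_{ii}+P_{jj}-P_{ii}P_{jj}\le2/\kappa .
$$

Fix $(k,l)$ and let $H=\mathcal L(e_ke_l^\top)\in T$. Taking adjoints in $\mathcal L=\mathcal P_T\mathcal L$ gives $\mathcal L=\mathcal L\mathcal P_T$. Hence

$$
\|H\|_F^2\le8/\kappa,\qquad |H_{ij}|=|\langle H,\mathcal P_T(e_ie_j^\top)\rangle|\le4/\kappa .
$$

Therefore

$$
(\mathcal LX)_{kl}=\langle H,X\rangle=\sum_{i<j}(H_{ij}+H_{ji})X_{ij}+\sum_iH_{ii}X_{ii}
$$

meets the hypotheses of Bernstein's inequality with $M=8D/\kappa$ and $\nu=16\sigma^2/\kappa$. Take $t=32\sigma\sqrt{(\log n)/\kappa}$. Since $D\sqrt{(\log n)/\kappa}\le\sigma/6$, we have $2\nu+2Mt/3\le64\sigma^2/\kappa$. Thus $\mathbb P(|(\mathcal LX)_{kl}|\ge t)\le2n^{-16}$. A union bound over the $n^2$ entries finishes the proof. ∎

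## Appendix B. Proof of Proposition 3

Fix a node $i$ in a cluster of size $k$. With probability $(1-p_0)^{k-1}$, no pair joining $i$ to another node of its cluster is observed. Let $S=I-2e_ie_i^\top$. On this event $SK^*S$ differs from $K^*$, but only at unobserved entries. It has the same nuclear norm because $S$ is orthogonal. So $(B^*,SK^*S)$ is a second feasible point with the same objective value. ∎
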